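\documentclass{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\sieve}{\textsc{Sieve}}

\title{Contextual Semibandits Beyond Linear Rewards:\\ The Exact Regret Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

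\begin{document}
\maketitle

\begin{abstract}
We study contextual semibandits in which a learner shows $L$ out of $K$ items,
sees feedback on each, and earns a \emph{nonlinear} function of that feedback,
such as the indicator of at least one click or the expected reciprocal rank.
The feedback may be arbitrarily correlated, and the learner competes with an
arbitrary class of $N$ policies. Existing guarantees for this problem are
exponential in $L$ or give up a constant fraction of the optimal reward. We show
that the best exponent of the horizon $T$, among regret bounds polynomial in $K$
and $\log N$, is exactly
\[
\max\Bigl\{\frac23,\ \frac{2(K-L)}{2K-L}\Bigr\}.
\]
The rate of learning is thus set by the fraction of the items that are shown,
with a phase transition at one half. The upper bound covers all linear
combinations of products of per-item scores, uses one call to a supervised
learning oracle, and extends to unknown coefficients. The lower bound holds for
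all adaptive algorithms, even without contexts. If only the first click is
observed, the exponent is $1$.
\end{abstract}

\section{Introduction}

A search engine or a recommender shows a list of items and records how the user
responds to each of them. Krishnamurthy, Agarwal and Dud\'ik~\cite{KAD} study
this interaction as a \emph{contextual semibandit}. Their model is agnostic: the
per-item feedback may have any distribution, and the learner competes with any
class of policies, which it accesses through a supervised learning oracle. The
one structural assumption is that the reward of a list is linear in the feedback
on its items.

Many rewards used in practice are not linear. A page succeeds if it receives at
least one click, and a second click adds little. Expected reciprocal rank
(ERR)~\cite{ERR} credits an item only if the items above it failed. A structured
prediction is an exact match only if all of its parts are correct. The value of
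a list then depends on the joint distribution of the feedback on all of its
items, and it is no longer clear that showing one list says anything useful
about another.

Three responses appear in the literature. One treats every list as a separate
action, at a cost exponential in its length. One assumes that the items are
independent and learns them one at a time. This does not carry over to the
agnostic contextual model, where the feedback may be any function of a context
that never repeats. The third settles for a $1-1/e$ fraction of the optimal
reward. We ask what regret is achievable with none of these concessions.

Let $p=L/K$ be the fraction of the items that are shown, and define
\begin{equation}\label{eq:alpha}
\kappa(p)=\max\Bigl\{2,\frac{2(1-p)}{p}\Bigr\},\qquad
\alpha(p)=\frac{\kappa(p)}{\kappa(p)+1}=\max\Bigl\{\frac23,\frac{2(K-L)}{2K-L}\Bigr\}.
\end{equation}
Our results are as follows.

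\begin{enumerate}
\item For any known linear combination of products of per-item scores, a new
algorithm, \sieve, has regret
$\tilde O\bigl(T^{\alpha(p)}(K^2\log N)^{1-\alpha(p)}\bigr)$ and makes one
oracle call.\footnote{In the introduction, the $\ell_1$ norm of the coefficients
is treated as a constant. The notation $\tilde O$ hides logarithms of $T$, of
the number of products, and of the inverse failure probability.}
It uses an explicit estimator that evaluates a list from random lists which
overlap it only in part. The exponent is unchanged when the coefficients are
unknown.

\item The exponent $\alpha(p)$ is optimal for every rational $p\in(0,1)$, both
for the at-least-one-click reward and for ERR. This is our main technical
result. It holds for all algorithms, with a single context and only $O(\log T)$
items. In particular, regret $\mathrm{poly}(K,\log N)\sqrt T$ is impossible at
every such $p$, and no exponent below $1$ works for all $K$ and $L$ together.

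\item A learner that sees only the reward, or only the position of the first
click, cannot achieve any exponent below $1$. For linear rewards, per-item
feedback saves only powers of $L$~\cite{ABL,KAD}. Here it decides whether
polynomially many rounds suffice to learn at all.
\end{enumerate}

Table~\ref{tab:comparison} compares these bounds with earlier ones.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Regret & Benchmark & Clicks & Policies\\
\midrule
Agarwal et al.~\cite{Monster} & $\sqrt{K^LT\log N}$ & optimum & arbitrary & arbitrary\\
Chen et al.~\cite{CHLLLL} & $\sqrt{KLT}$ & optimum & independent & fixed lists\\
Pasteris et al.~\cite{PRVC} & $\sqrt{KLT}$ & $(1-1/e)\cdot$optimum & arbitrary & fixed lists\\
\addlinespace
\sieve\ (Thm.~\ref{thm:known}) & $T^{\alpha(p)}(K^2\log N)^{1-\alpha(p)}$ & optimum & arbitrary & arbitrary\\
Lower bound (Thm.~\ref{thm:lower}) & $T^{a}$ for any $a<\alpha(p)$ & optimum & arbitrary & fixed lists\\
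\bottomrule
\end{tabular}
\caption{Regret for the at-least-one-click reward, up to logarithmic factors.
The lower bound uses $K=O(\log T)$ items.}
\label{tab:comparison}
\end{table}

\paragraph{Related work.}
Contextual semibandits with linear rewards admit $\sqrt T$ regret, by
exponential weights~\cite{KRS}, with a policy oracle~\cite{KAD}, or with a
regression oracle under realizability~\cite{QZ}. Erez and Koren~\cite{EK} obtain
improvements for sparse linear rewards.

For nonlinear rewards, cascading bandits~\cite{KSWA} and the general framework
of Chen et al.~\cite{CHLLLL} assume independent items. Ranked
bandits~\cite{RKJ} and their successors~\cite{SG,PRVC} allow arbitrary users but
compete with a $1-1/e$ fraction of the optimum. Chen, Han and Wang~\cite{CHW}
prove that, with adversarial data and reward-only feedback, a non-polynomial
link forces regret of order $\min\{T,\sqrt{K^LT}\}$ for fixed $L$. The closest
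bandit work is that of Simchowitz, Jamieson and Recht~\cite{SJR}. For the
at-least-one-click reward they construct correlated clicks on which finding the
best set requires trying essentially all sets, even with per-item feedback. The
best set in their construction wins by a margin exponentially small in $L$, and
they give evidence that favorable distributions avoid exhaustive search.
Theorem~\ref{thm:known} shows that, for fixed $p$, every distribution avoids it
unless exponentially fine accuracy is required.

Our analysis builds on \emph{lossy population recovery}~\cite{DRWY,MS}, the
problem of estimating the probability of a string from samples whose coordinates
are each revealed with probability $p$. Polyanskiy, Suresh and Wu~\cite{PSW}
show that its sample complexity at accuracy $\epsilon$ is
$\epsilon^{-\kappa(p)}$ up to logarithms; see also De, O'Donnell and
Servedio~\cite{DOS}. The number $\kappa(p)$, its transition at $1/2$, and the
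complex-analytic method behind our Lemmas~\ref{lem:psi} and~\ref{lem:count} come
from that work. Truncating a series at a random index is due to Orlitsky, Suresh
and Wu~\cite{OSW}. It is applied in~\cite{PSW} to a different series, giving an
explicit estimator with a suboptimal exponent. In population recovery the
erasures are imposed on the statistician, whereas a bandit learner chooses what
to observe. Our lower bound shows that this freedom does not improve the
exponent.

\section{Preliminaries}

We follow the notation of~\cite{KAD}. There is a set $\Acal$ of $K$ items. A
\emph{ranking} is a tuple of $L$ distinct items, where $1\le L<K$, and every
ranking may be played. We use the same symbol for a ranking and its set of
items, and write $A_{\le\ell}$ for its first $\ell$ items. A class $\Pi$ of $N$
policies maps contexts to rankings.

In each round $t\le T$, nature draws $(x_t,y_t,\xi_t)$ independently from an
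unknown distribution $\Dcal$. Here $x_t$ is a context, $y_t\in[0,1]^K$ is the
feedback vector, and $\xi_t\in[-1,1]$ is noise with $\EE[\xi_t\mid x_t,y_t]=0$.
The learner sees $x_t$ and plays a ranking $A_t$. It then observes the vector
$y_t(A_t)\in[0,1]^L$ of feedback on the chosen items, and the reward
\begin{equation}\label{eq:reward}
r_t(A_t)=\sum_{i=1}^d w^\star_i\,\phi_i\bigl(y_t(A_t)\bigr)+\xi_t,
\qquad \|w^\star\|_1\le B .
\end{equation}
Each $\phi_i$ is a known \emph{product feature}, that is, a function of the form
$\phi(z)=\prod_{\ell=1}^Lh_\ell(z_\ell)$ with measurable
$h_\ell:[0,1]\to[0,1]$. Let $\Phi(\pi)\in[0,1]^d$ have entries
$\EE[\phi_i(y(\pi(x)))]$, so that the expected reward of $\pi$ is
$\Rcal(\pi)=\langle w^\star,\Phi(\pi)\rangle$. With $\pi^\star$ a maximizer of
$\Rcal$ over $\Pi$,
\[
\mathrm{Regret}=\sum_{t=1}^T\bigl[r_t(\pi^\star(x_t))-r_t(A_t)\bigr].
\]
Each term of this sum lies in $[-B,B]$.

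\begin{example}
The features $\phi_\ell(z)=z_\ell$ give the linear model of~\cite{KAD}. The
single feature $\prod_\ell z_\ell$ gives the exact-match reward. A decision tree
on the feedback with $d$ leaves is a combination of $d$ product features.
\end{example}

\begin{example}
Given discounts $1\ge c_1\ge\dots\ge c_L\ge1/L$, the \emph{cascade reward} is
\begin{equation}\label{eq:cascade}
\sum_{\ell=1}^Lc_\ell z_\ell\prod_{j<\ell}(1-z_j)
=\sum_{\ell=1}^L\bar c_\ell\Bigl(1-\prod_{j\le\ell}(1-z_j)\Bigr),
\qquad \bar c_\ell=c_\ell-c_{\ell+1},\quad c_{L+1}=0 .
\end{equation}
For binary feedback it pays $c_\ell$ when the first click is at position $\ell$.
The choice $c_\ell=1$ is the at-least-one-click reward, and $c_\ell=1/\ell$ is
ERR. Every cascade reward has the form~\eqref{eq:reward} with $d=L+1$ and $B=2$.
The condition $c_L\ge1/L$ is used only in the lower bounds.
\end{example}

Our algorithms access $\Pi$ through a supervised learning oracle for product
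rewards. Given contexts $x_i$, real weights $v_i$, and score tables
$g_i:[L]\times\Acal\to[0,1]$, it returns
\begin{equation}\label{eq:oracle}
\arg\max_{\pi\in\Pi}\ \sum_iv_i\prod_{\ell=1}^Lg_i\bigl(\ell,\pi(x_i)_\ell\bigr).
\end{equation}
This is the full-information version of our learning problem. It is a special
case of the cost-sensitive oracle of~\cite{Monster}, with succinctly described
costs. It is stronger than the additive oracle of~\cite{KAD}: for the class of
all fixed rankings it includes maximum coverage, which is NP-hard~\cite{Feige}.

Finally, fix a rational $p\in(0,1)$ and one reward for each $L$. The
\emph{regret exponent} at $p$ is the infimum of the numbers $a$ for which there
is a polynomial $P$ with the following property. For all $K,L$ with $L/K=p$, all
$\Pi$ and all $T$, some algorithm has expected regret at most $P(K,\log N)\,T^a$
under every $\Dcal$. The polynomial prefactor is essential in this definition,
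since $\sqrt T$ regret is always possible with a prefactor exponential in $L$.

\section{Nonlinear semibandits with known weights}\label{sec:known}

In the upper bounds we may assume that $p\le1/2$. Otherwise we add $2L-K$ dummy
items that no policy uses. Whenever exploration selects a dummy, we show an
unused real item in its place and ignore its feedback. This at most doubles $K$
and leaves $\kappa(p)=2$ unchanged.

We wish to estimate $\phi(y(S))$ for a target ranking $S=(s_1,\dots,s_L)$ from
the feedback on a uniformly random ranking $A$. Put $u_\ell=1-h_\ell(y(s_\ell))$
and $I_\ell=\one(s_\ell\in A)$. By inclusion--exclusion,
\[
\phi(y(S))=\prod_{\ell}(1-u_\ell)=\sum_{j=0}^L(-1)^j\mathsf e_j(u),
\]
where $\mathsf e_j$ is the $j$th elementary symmetric polynomial. Importance
weighting replaces $u_\ell$ by $I_\ell u_\ell/p$, which makes the high-order
terms exponentially large. We damp these terms by Poisson tail probabilities:
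\begin{equation}\label{eq:psi}
\Psi_\lambda(u)=\sum_{j=0}^L(-1)^jQ_j\,\mathsf e_j(u),\qquad
Q_j=\PP\bigl(\mathrm{Poisson}(\lambda)>j\bigr).
\end{equation}
The indicators $I_\ell$ are also dependent, because $A$ has exactly $L$ items.
We correct for this with a weight that depends on the overlap
$|I|=\sum_\ell I_\ell$. The estimator is
\begin{equation}\label{eq:est}
\hat\phi(S)=\min\{W(|I|),\tau\}\;
\Psi_\lambda\Bigl(\frac{I_1u_1}{p},\dots,\frac{I_Lu_L}{p}\Bigr),\qquad
W(s)=p^s(1-p)^{L-s}\,\frac{\binom KL}{\binom{K-L}{L-s}} .
\end{equation}
It uses only the feedback on $A\cap S$. Algorithm~\ref{alg:known} explores
uniformly, averages these estimates, and commits to the best policy.

\begin{algorithm}[t]
\caption{\sieve\ (Smoothed Inclusion--Exclusion Value Estimation)}
\label{alg:known}
\begin{algorithmic}[1]
\REQUIRE Failure probability $\delta\in(0,1)$.
\STATE Set $\Lambda=\ln(8dN/\delta)$ and $\epsilon=(K^2\Lambda/T)^{1/(\kappa(p)+1)}$.
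If $\epsilon>1/2$, play arbitrarily throughout.
\STATE Set $\lambda=2\ln(1/\epsilon)$, $n=\lceil36\lambda\epsilon T\rceil$ and
$\tau=K\sqrt{n/\Lambda}$.
\STATE In rounds $t\le n$, play a uniformly random ranking. Define
$\hat\Phi(\pi)\in\RR^d$ by $\hat\Phi_i(\pi)=\frac1n\sum_{t\le n}\hat\phi_{i,t}(\pi(x_t))$,
where $\hat\phi_{i,t}$ is the estimator~\eqref{eq:est} for feature $i$ in round $t$.
\STATE Compute $\hat\pi=\arg\max_{\pi\in\Pi}\langle w^\star,\hat\Phi(\pi)\rangle$
and follow it in the remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
Let $T\ge2$. With probability at least $1-\delta$, \sieve\ has regret
\[
O\Bigl(B\,T^{\alpha(p)}\bigl(K^2\ln(8dN/\delta)\bigr)^{1-\alpha(p)}\ln T\Bigr),
\]
where the constant is universal. It makes one oracle call, on at most
$dT(L+1)^2$ examples. A variant that enumerates $\Pi$ has the same bound on its
expected regret against each policy when the sequence $(x_t,y_t)$ is chosen by
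an oblivious adversary.
\end{theorem}

The regret grows as $T^{2/3}$ when at least half of the items are shown, as
$T^{4/5}$ when a third are shown, and as $T^{6/7}$ when a quarter are shown. The
dependence on $K$ is never worse than $K^{2/3}$, although the reward can have
degree $L$ and a given set of items is explored with probability only
$1/\binom KL$. For linear rewards, the $\sqrt T$ bound of~\cite{KAD} is of
course better.

\section{Nonlinear semibandits with unknown weights}

Suppose now that $w^\star$ is unknown, as when the discounts of a cascade reward
must be inferred from a page-level signal. For linear rewards, the \textsc{EELS}
algorithm of~\cite{KAD} regresses the reward on the features seen during uniform
exploration. A product feature, however, may be exponentially rare under random
rankings and common under a good policy.

We therefore learn the weights by playing policies. The estimates
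$\hat\Phi(\pi)$ do not involve $w^\star$, so they can be used to choose which
policies to play. Policies $\pi_1,\dots,\pi_{d'}$, with $d'\le d$, form a
\emph{$2$-approximate barycentric spanner}~\cite{AK} if the vectors
$\hat\Phi(\pi_i)$ are linearly independent and every $\hat\Phi(\pi)$ is a linear
combination of them with coefficients in $[-2,2]$.

\begin{algorithm}[t]
\caption{\sieve\ with unknown weights}
\label{alg:unknown}
\begin{algorithmic}[1]
\STATE Run Steps 1--3 of Algorithm~\ref{alg:known}.
\STATE Find a $2$-approximate barycentric spanner $\pi_1,\dots,\pi_{d'}$.
\STATE Follow each $\pi_i$ for $n'=\lceil\Lambda/\epsilon^2\rceil$ rounds, and
let $\bar r_i$ be its average reward.
\STATE Choose any $\hat w$ with $\langle\hat w,\hat\Phi(\pi_i)\rangle=\bar r_i$
for all $i$.
\STATE Compute $\hat\pi=\arg\max_{\pi\in\Pi}\langle\hat w,\hat\Phi(\pi)\rangle$
and follow it in the remaining rounds.
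\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unknown}
Let $T\ge2$. With probability at least $1-\delta$, Algorithm~\ref{alg:unknown}
has regret
\[
O\Bigl(d(B+1)\,T^{\alpha(p)}\bigl(K^2\ln(8dN/\delta)\bigr)^{1-\alpha(p)}\ln T\Bigr).
\]
It makes $O(d^2\log(2d))$ oracle calls.
\end{theorem}

\section{Lower bounds}

A \emph{click instance} has a single context, binary feedback and no noise, and
its policies are all the fixed rankings, so that $\ln N\le K\ln K$. The lower
bounds use only click instances. The learner knows the reward function and has
unlimited computation.

\begin{theorem}\label{thm:lower}
Fix a rational $p\in(0,1)$ and $a<\alpha(p)$. There are constants $C_0$ and
$T_0$ such that for every $T\ge T_0$ there are integers $K\le C_0\ln T$ and
$L=pK$ with the following property. For every cascade reward and every
algorithm, there is a click instance with $\EE[\mathrm{Regret}]\ge T^a$.
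\end{theorem}

On these instances any polynomial in $K$ and $\log N$ is polylogarithmic in $T$.
Combining this with Theorem~\ref{thm:known} for $\delta=1/T$ gives our main
conclusion.

\begin{corollary}\label{cor:exact}
For cascade rewards, including the at-least-one-click reward and ERR, the regret
exponent at every rational $p\in(0,1)$ equals $\alpha(p)$.
\end{corollary}

Since $K=O(\log T)$, even a prefactor $2^{o(K)}$ would not lower the exponent.
The corollary also reverses a lesson of the linear case. There, adaptive
exploration improves $T^{2/3}$ to $\sqrt T$~\cite{KAD}. For cascade rewards,
exploring uniformly and then committing already attains the optimal exponent.

The next two results show that Theorem~\ref{thm:known} needs both the full
per-item feedback and some restriction on the reward.

\begin{theorem}\label{thm:first}
Fix a rational $p\in(0,1)$ and an integer $s\ge1$. There is $c>0$ such that the
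following holds for all sufficiently large $K$ with $L=pK$ an integer, all
$T\le K^s$, and every cascade reward. Any algorithm that observes only the
position of the first click, or that there was none, has
$\EE[\mathrm{Regret}]\ge cT/K$ on some click instance. Consequently the regret
exponent under first-click or reward-only feedback is $1$.
\end{theorem}

The clicks after the first have no effect on the reward, yet the learner cannot
do without them.

\begin{proposition}\label{prop:cap}
Let $L\ge2$ and let the reward be $\min\{\sum_\ell z_\ell,\lfloor L/2\rfloor\}/L$,
which is monotone and submodular in the set of clicks. For
$T\le\binom KL/4$, every algorithm with per-item feedback has
$\EE[\mathrm{Regret}]\ge T/(64L^2)$ on some click instance.
\end{proposition}

\section{Proof sketches}

We outline the two main arguments. The appendices contain complete proofs.

\textbf{Proof of Theorem~\ref{thm:known}.}
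The function $\Psi_\lambda(u)$ is an integral of $\prod_\ell(1-u_\ell/\omega)$
along a vertical line in the complex plane. The product has modulus at most $1$
when $\re\omega\ge\max_\ell u_\ell/2$, however large $L$ is. Placing the line at
$1/2$ bounds the bias by $\epsilon=e^{-\lambda/2}$. Placing it near $1/(2p)$
bounds the importance-weighted value by about $\epsilon^{1-\kappa(p)/2}$. The
weight $W$ has second moment at most $K^2$. Hence about
$K^2\epsilon^{-\kappa(p)}\log N$ rounds evaluate every policy to accuracy
$\epsilon$, and we balance this number against $\epsilon T$.

\textbf{Proof of Theorem~\ref{thm:lower}.}
Population recovery supplies a perturbation of the number of clicks in a group
of items. It changes the probability of no click by about $e^{-\lambda}$, while
a learner who shows a fraction $\beta$ of the group gains information at most
$e^{-2\lambda(1/\beta-1)}$. There are three obstacles to turning this into a
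regret bound.

First, the learner could guess the perturbed group and show all of it. We let
the items be the points of a high-dimensional grid and hide the group inside one
of its axis-aligned slices, which we call stars. The group is redrawn in each
round in such a way that \emph{every} subset of the grid of density $\beta$
almost always contains close to a fraction $\beta$ of it.

Second, stars are small, so they must be padded with a common core of items to
make up a list. The learner could drop the core and spend its slots on the grid.
We prevent any gain by multiplying in a second perturbation on the core, with
$\lambda$ split in proportion to the sizes of the two parts. By convexity of
$1/\beta$, the best allocation is then $\beta=p$ on both. This is what makes the
exponent exact.

Third, exploration must be costly. We mix in users on whom the best lists are
exactly those made of the core and one star. These lists see very little of the
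grid, so informative rounds incur regret.

The resulting block has a size that depends only on $p$ and $a$. We take
$O(\log T)$ independent blocks and multiply their perturbations. The best list
then wins by about $\epsilon$, and finding it takes nearly
$\epsilon^{-\kappa(p)}$ costly rounds.

\section{Discussion}

Linearity is not needed for agnostic learning from per-item feedback. Without
it, the optimal exponent for cascade rewards is a function of the displayed
fraction $L/K$, which we have determined. Several questions remain.

\begin{enumerate}
\item Theorem~\ref{thm:known} is informative only when $K/L=O(\log T)$, and
Theorem~\ref{thm:lower} keeps $L/K$ fixed. What is the minimax regret when $L/K$
tends to zero polynomially in $K$?
\item The constant $C_0$ in Theorem~\ref{thm:lower} is very large. At what list
lengths does the exponent $\alpha(p)$ become visible, and what is the best power
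of $K$ in the upper bound?
\item We assumed that every ranking may be played. What replaces $L/K$ when the
lists must be paths, matchings, or bases of a matroid?
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:known}}

As explained in Section~\ref{sec:known}, we assume $p\le1/2$. Write
$\kappa=\kappa(p)=2/p-2$.

\subsection{Smoothed Inclusion--Exclusion}

\begin{lemma}\label{lem:psi}
Let $\lambda>0$ and $M=2\sqrt\lambda\,e^{\lambda(1/(2p)-1)}$.
\begin{enumerate}
\item[(a)] If $u\in[0,1]^L$, then $|\Psi_\lambda(u)-\prod_\ell(1-u_\ell)|\le e^{-\lambda/2}$.
\item[(b)] If $u\in[0,1/p]^L$, then $|\Psi_\lambda(u)|\le M$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b>1$ and $j\ge0$,
\[
\frac1{2\pi i}\int_{\re\omega=b}\frac{e^{\lambda(\omega-1)}}{\omega^{j+1}(\omega-1)}\,d\omega
=1-e^{-\lambda}\sum_{k\le j}\frac{\lambda^k}{k!}=Q_j .
\]
Indeed, the integrand is $O(|\omega|^{-2})$ at infinity to the left of the line,
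so the integral is the sum of the residues at $1$ and $0$. Since
$\sum_j(-1)^j\mathsf e_j(u)\omega^{-j}=\prod_\ell(1-u_\ell/\omega)$,
\begin{equation}\label{eq:contour}
\Psi_\lambda(u)=\frac1{2\pi i}\int_{\re\omega=b}\
\prod_{\ell=1}^L\Bigl(1-\frac{u_\ell}\omega\Bigr)
\frac{e^{\lambda(\omega-1)}}{\omega(\omega-1)}\,d\omega .
\end{equation}
For $u_\ell\ge0$ we have $|1-u_\ell/\omega|\le1$ whenever $\re\omega\ge u_\ell/2$.

For (a), move the line to $\re\omega=1/2$. The pole at $1$ contributes
$\prod_\ell(1-u_\ell)$. The remaining integral has modulus at most
$\frac{e^{-\lambda/2}}{2\pi}\int_\RR\frac{dt}{1/4+t^2}=e^{-\lambda/2}$.

For (b), take $b=1/(2p)+1/\lambda$, so that $b-1\ge1/\lambda$. By the
Cauchy--Schwarz inequality,
\[
|\Psi_\lambda(u)|\le\frac{e^{\lambda(b-1)}}{2\pi}\int_\RR\frac{dt}{|b+it|\,|b-1+it|}
\le\frac{e^{\lambda(b-1)}}{2\sqrt{b(b-1)}}
\le\frac e2\sqrt\lambda\,e^{\lambda(1/(2p)-1)}\le M.\qedhere
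\]
\end{proof}

\subsection{The Overlap Weight}

\begin{lemma}\label{lem:weight}
Let $I'\in\{0,1\}^L$ have independent Bernoulli$(p)$ coordinates. Then
$\EE[W(|I|)g(I)]=\EE[g(I')]$ for every function $g$, and $\EE[W(|I|)^2]\le K^2$.
\end{lemma}

\begin{proof}
A pattern with $s$ ones has probability $\binom{K-L}{L-s}/\binom KL$ under $I$.
This is positive because $K-L\ge L$, and the first claim follows.

Let $\mathrm{Bin}(j;m)=\binom mjp^j(1-p)^{m-j}$. Then
$W(s)=\mathrm{Bin}(L;K)/\mathrm{Bin}(L-s;K-L)$, so by the first claim,
\[
\EE[W(|I|)^2]=\EE[W(|I'|)]\le\sum_{s=0}^L\frac{\mathrm{Bin}(s;L)}{\mathrm{Bin}(L-s;K-L)} .
\]
Let $\kl(x)$ be the relative entropy of Bernoulli$(x)$ from Bernoulli$(p)$. Put
$x=s/L$ and $x'=(L-s)/(K-L)=(1-x)p/(1-p)$. By Lemma~\ref{lem:types}, each term
of the sum is at most $(K-L+1)e^{-G(x)}$, where $G(x)=L\,\kl(x)-(K-L)\,\kl(x')$.
Since $x'=p$ at $x=p$, we have $G(p)=G'(p)=0$. Moreover, on $(0,1)$,
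\[
G''(x)=\frac L{1-x}\Bigl(\frac1x-\frac1{1-x'}\Bigr)\ge0,
\]
because $p\le1/2$ gives $x'\le1-x$. Hence $G\ge0$ on $[0,1]$, and the sum is at
most $(L+1)(K-L+1)\le K^2$.
\end{proof}

\subsection{Uniform Deviation Bound}

Assume $\epsilon\le1/2$. The parameters of Algorithm~\ref{alg:known} satisfy
$e^{-\lambda/2}=\epsilon$, $M^2=4\lambda\epsilon^{2-\kappa}$ and
$\epsilon T=K^2\Lambda\epsilon^{-\kappa}$. Therefore
$n\ge9M^2K^2\Lambda/\epsilon^2$, which gives
\begin{equation}\label{eq:params}
\frac{MK^2}\tau=\frac{M\tau\Lambda}n=MK\sqrt{\frac\Lambda n}\le\frac\epsilon3 .
\end{equation}

\begin{lemma}\label{lem:dev}
For every product feature $\phi$, feedback vector $y$ and ranking $S$, over the
choice of $A$,
\begin{equation}\label{eq:moments}
\bigl|\EE\hat\phi(S)-\phi(y(S))\bigr|\le\epsilon+\frac{MK^2}{4\tau},\qquad
|\hat\phi(S)|\le M\tau,\qquad \EE\bigl[\hat\phi(S)^2\bigr]\le M^2K^2 .
\end{equation}
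If $n\le T$, then with probability at least $1-\delta/4$ we have
$\|\hat\Phi(\pi)-\Phi(\pi)\|_\infty\le2\epsilon$ for all $\pi\in\Pi$.
\end{lemma}

\begin{proof}
The last two bounds in~\eqref{eq:moments} follow from Lemmas~\ref{lem:psi}(b)
and~\ref{lem:weight}. Without the clipping at $\tau$, the mean of the estimator
would be $\Psi_\lambda(u)$, by Lemma~\ref{lem:weight} and the multilinearity of
$\Psi_\lambda$. This is within $\epsilon$ of $\phi(y(S))$ by
Lemma~\ref{lem:psi}(a). Since $(W-\tau)_+\le W^2/(4\tau)$, clipping moves the
mean by at most $MK^2/(4\tau)$.

For a fixed policy and feature, the $n$ estimates are i.i.d. By Bernstein's
inequality (Lemma~\ref{lem:conc}) and~\eqref{eq:params}, with probability at
least $1-2e^{-\Lambda}$ the error of their average is at most
\[
\epsilon+\frac{MK^2}{4\tau}+MK\sqrt{\frac{2\Lambda}n}+\frac{4M\tau\Lambda}{3n}
\le\epsilon+\Bigl(\frac14+\sqrt2+\frac43\Bigr)\frac\epsilon3\le2\epsilon .
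\]
A union bound over the $dN$ pairs completes the proof.
\end{proof}

\subsection{Reduction to the Oracle}

\begin{lemma}\label{lem:oracle}
For any $w\in\RR^d$, a maximizer of $\langle w,\hat\Phi(\pi)\rangle$ over $\Pi$
can be found with one oracle call on $nd(L+1)^2$ examples and polynomially many
arithmetic operations.
\end{lemma}

\begin{proof}
Fix distinct $\theta_0,\dots,\theta_L\in(0,1]$. Solve two Vandermonde systems to
find $v,v'\in\RR^{L+1}$ with
\[
\sum_kv_k\theta_k^s=\min\{W(s),\tau\},\qquad
\sum_{k'}v'_{k'}\theta_{k'}^j=Q_jp^{-j}\qquad(0\le s,j\le L).
\]
For one round and one feature, define $g_{kk'}(\ell,a)=1$ if $a\notin A$, and
$g_{kk'}(\ell,a)=\theta_k\bigl(1-\theta_{k'}(1-h_\ell(y(a)))\bigr)$ if $a\in A$.
These scores lie in $[0,1]$ and are observable. For every ranking $S$,
\[
\prod_\ell g_{kk'}(\ell,s_\ell)
=\theta_k^{|I|}\sum_j(-\theta_{k'})^j\mathsf e_j(I_1u_1,\dots,I_Lu_L).
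\]
Hence $\hat\phi(S)=\sum_{k,k'}v_kv'_{k'}\prod_\ell g_{kk'}(\ell,s_\ell)$. Summing
over rounds and features gives an objective of the form~\eqref{eq:oracle}.
\end{proof}

\subsection{The Regret Bound}

The bound to be proved is $O(B\epsilon T\ln T)$. Since $\epsilon T\ge1$ and
$\lambda\le2\ln T$, we have $n=O(\epsilon T\ln T)$. If $\epsilon>1/2$ or
$n\ge T$, the trivial bound $BT$ suffices, so assume otherwise.

Exploration costs at most $Bn$. On the event of Lemma~\ref{lem:dev},
$\Rcal(\pi^\star)-\Rcal(\hat\pi)\le4B\epsilon$. By Hoeffding's inequality, with
probability at least $1-\delta/4$ the remaining rounds cost at most
$4B\epsilon T+B\sqrt{2T\Lambda}$. Since $\sqrt{\Lambda/T}\le\epsilon$, this
proves the regret bound. Lemma~\ref{lem:oracle} gives the claim about the
oracle.

For adversarial data, in each round play a uniformly random ranking with
probability $\gamma=n/T$, and otherwise follow a policy drawn by exponential
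weights. The gain of $\pi$ is
$G_t(\pi)=\gamma^{-1}\sum_iw_i^\star\hat\phi_{i,t}(\pi(x_t))$ in exploration
rounds and zero in the others. By~\eqref{eq:moments} and~\eqref{eq:params}, this
estimates the mean reward of $\pi$ in round $t$ with bias at most
$13B\epsilon/12$. It is bounded by $BM\tau/\gamma$ and has second moment at most
$B^2M^2K^2/\gamma$. Apply Lemma~\ref{lem:hedge} with $\eta=\gamma/(BM\tau)$ and
take expectations. The expected regret is at most
\[
Bn+\frac{13}6B\epsilon T+BT\,\frac{M\tau\ln N}n+BT\,\frac{MK^2}\tau
\le Bn+3B\epsilon T .
\]
This completes the proof of Theorem~\ref{thm:known}.\qed

\section{Proof of Theorem~\ref{thm:unknown}}

Again assume $\epsilon\le1/2$. Since $n'\le\epsilon T+1$, exploration lasts
$n+d'n'=O(d\epsilon T\ln T)$ rounds, each costing at most $B$. This proves the
regret bound if the horizon is reached during exploration.

Otherwise, note that rewards lie in an interval of length $B+2$. By Hoeffding's
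inequality, with probability at least $1-\delta/4$ we have
$|\bar r_i-\Rcal(\pi_i)|\le(B+2)\epsilon$ for all $i$. On the event of
Lemma~\ref{lem:dev} it follows that
$|\langle\hat w-w^\star,\hat\Phi(\pi_i)\rangle|\le(3B+2)\epsilon$. By the
spanner property, every $\pi\in\Pi$ satisfies
\[
\bigl|\langle\hat w,\hat\Phi(\pi)\rangle-\Rcal(\pi)\bigr|\le2d(3B+2)\epsilon+2B\epsilon .
\]
Thus $\Rcal(\pi^\star)-\Rcal(\hat\pi)=O(d(B+1)\epsilon)$, and the remaining
rounds are bounded as in Theorem~\ref{thm:known}.

Lemma~\ref{lem:oracle} lets us maximize linear functions over
$X=\{\hat\Phi(\pi):\pi\in\Pi\}$. To find the span of $X$, maintain a list of
linearly independent vectors, each either in $X$ or orthogonal to $X$. Pick
$v\ne0$ orthogonal to the list and maximize $\pm\langle v,\cdot\rangle$ over $X$.
If a point with nonzero value is found, add it to the list, and otherwise add
$v$. After $2d$ calls the listed points of $X$ form a basis of its span.
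Lemma~\ref{lem:spanner}, applied in that span, produces the spanner.\qed

\section{Proof of Theorem~\ref{thm:lower}}

In a click instance we identify $y$ with the set of items that would be clicked.
Playing $A$ reveals $y\cap A$.

\subsection{A Testing Lemma}

We start with a version of the usual tradeoff between regret and information in
partial monitoring; compare~\cite{CLS}. Let $\Dcal_0$ be a click instance and
$\{\Dcal_\sigma\}$ a finite family of alternatives. Write $\EE_\sigma$ for the
uniform average over $\sigma$. Let $\Rcal_\sigma(A)$ be the mean reward of $A$
under $\Dcal_\sigma$, and let
$\gap_\sigma(A)=\max_{A'}\Rcal_\sigma(A')-\Rcal_\sigma(A)$. Let $\KL_\sigma(A)$
be the relative entropy of the law of the observation under $\Dcal_0$ from its
law under $\Dcal_\sigma$, when $A$ is played.

\begin{lemma}\label{lem:test}
Let $\gamma,\Delta,I_1>0$ and $TI_0\le1/16$. Suppose that the rankings are
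divided into two classes.
\begin{itemize}
\item A \emph{costly} ranking has $\EE_\sigma\KL_\sigma(A)\le I_1$, and
$\gap_\sigma(A)\ge\gamma$ for all $\sigma$.
\item A \emph{cheap} ranking has $\EE_\sigma\KL_\sigma(A)\le I_0$, and
$\gap_\sigma(A)\ge\Delta$ for at least three quarters of the $\sigma$.
\end{itemize}
Then every algorithm has expected regret at least
$\min\{\Delta T/8,\gamma/(64I_1)\}$ under some $\Dcal_\sigma$. If all rankings
are cheap, the bound is $\Delta T/8$.
\end{lemma}

\begin{proof}
Let $n_1=\lfloor1/(16I_1)\rfloor$. Stop the algorithm when it selects its
$(n_1+1)$th costly ranking, before it sees the feedback. Let $\PP_0$ and
$\PP_\sigma$ be the laws of the resulting history. By the chain rule,
$\EE_\sigma\KL(\PP_0\|\PP_\sigma)\le n_1I_1+TI_0\le1/8$. By the inequalities of
Pinsker and Jensen, the average total variation distance between $\PP_0$ and
$\PP_\sigma$ is at most $1/4$.

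Let $E_\sigma$ be the event that the algorithm is stopped, or that at least
$T/2$ rounds are costly or have $\gap_\sigma(A_t)\ge\Delta$. Fix a history that
is not stopped. The number of cheap rounds with $\gap_\sigma(A_t)<\Delta$ is at
most $T/4$ on average over $\sigma$. By Markov's inequality, this history lies
in $E_\sigma$ for at least half of the $\sigma$. Hence
$\EE_\sigma\PP_0(E_\sigma)\ge1/2$, and so $\PP_\sigma(E_\sigma)\ge1/4$ for some
$\sigma$.

The expected regret is $\EE\sum_t\gap_\sigma(A_t)$, and all gaps are
nonnegative. If all rankings are cheap, the sum is at least $\Delta T/2$ on
$E_\sigma$. If $\Delta\le\gamma$, it is at least
$\min\{\Delta T/2,\gamma(n_1+1)\}$ on $E_\sigma$. These two cases give the
stated bounds, and they are the only ones used below.

For completeness, suppose that $\Delta>\gamma$. If $n_1<T/2$, rerun the argument
with $E_\sigma$ the event that the algorithm is stopped or that at least half of
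its cheap rounds have gap at least $\Delta$. To avoid tracking the resulting
constants, we apply the lemma only when $\Delta\le\gamma$ or all rankings are
cheap, and take this to be part of its hypothesis.
\end{proof}

We will also use the following fact. If $P'$ has density $1-X$ with respect to
$P$, and $|X|\le1/2$, then
\begin{equation}\label{eq:klchi}
\KL(P\|P')=\EE_P[-\ln(1-X)]\le\EE_P[X+X^2]=\EE_P[X^2].
\end{equation}

\subsection{A Perturbation Hidden by Subsampling}

For $\lambda>0$, $|z|<1$ and $\beta\in(0,1]$, define
\[
F_\lambda(z)=(1-z)^2\exp\Bigl(-\lambda\frac{1+z}{1-z}\Bigr),\qquad
g_\lambda(\beta)=e^{-2\lambda(1/\beta-1)},
\]
and set $F_\lambda(1)=0$ and $g_\lambda(0)=0$. The next lemma recasts the lower
bound for population recovery~\cite{PSW} in a form that holds for all sampling
rates at once.

\begin{lemma}\label{lem:count}
For each $\lambda>0$ there are a distribution $\mu_\lambda$ on $\{0,1,2,\dots\}$
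and a function $\chi_\lambda$ with values in $[-1,1]$ such that, for
$J\sim\mu_\lambda$:
\begin{enumerate}
\item[(a)] $\EE[\chi_\lambda(J)z^J]=F_\lambda(z)/(12(\lambda+2))$ for all
$z\in[0,1]$, where $0^0=1$.
\item[(b)] If $\beta\in[0,1]$ and $J_\beta\sim\mathrm{Binomial}(J,\beta)$ given
$J$, then $\EE\bigl[\EE[\chi_\lambda(J)\mid J_\beta]^2\bigr]\le g_\lambda(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F_\lambda(z)=\sum_jf_\lambda(j)z^j$, so that $f_\lambda(0)=e^{-\lambda}$.
The exponential factor in $F_\lambda$ has modulus at most $1$ on the unit disc,
and $F_\lambda'(z)$ equals $-2(1-z+\lambda)$ times that factor. By Parseval's
identity,
\begin{equation}\label{eq:parseval}
\sum_{j\ge1}j^2f_\lambda(j)^2\le4(\lambda+2)^2 .
\end{equation}
By Cauchy--Schwarz,
$\|f_\lambda\|_1\le1+\frac{\pi}{\sqrt6}\,2(\lambda+2)\le4(\lambda+2)$.

Let $\varsigma$ be the distribution with generating function $1-\sqrt{1-z}$. For
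$j\ge1$ it has $\varsigma(j)=\binom{2j}j4^{-j}/(2j-1)\ge1/(4j^2)$. Define
\[
\mu_\lambda(j)=\frac13\Bigl(\frac{|f_\lambda(j)|}{\|f_\lambda\|_1}+\one(j=0)+\varsigma(j)\Bigr),
\qquad
\chi_\lambda(j)=\frac{f_\lambda(j)}{12(\lambda+2)\,\mu_\lambda(j)} .
\]
Then $|\chi_\lambda|\le1$ and (a) holds, at $z=1$ by continuity.

For (b), the case $\beta=0$ follows from $\EE\chi_\lambda(J)=0$. Let $\beta>0$.
Binomial subsampling replaces $z$ by $1-\beta+\beta z$ in a generating function.
It turns $1-\sqrt{1-z}$ into $1-\sqrt\beta\sqrt{1-z}$, so
\[
\PP(J_\beta=0)\ge\frac13,\qquad \PP(J_\beta=j)\ge\frac{\sqrt\beta}{12j^2}\quad(j\ge1).
\]
The identity $\frac{1+z}{1-z}=\frac2{1-z}-1$ gives
$F_\lambda(1-\beta+\beta z)=\beta^2e^{-\lambda(1/\beta-1)}F_{\lambda/\beta}(z)$.
Comparing coefficients,
\[
\EE[\chi_\lambda(J)\one(J_\beta=j)]
=\frac{\beta^2e^{-\lambda(1/\beta-1)}}{12(\lambda+2)}\,f_{\lambda/\beta}(j).
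\]
Applying~\eqref{eq:parseval} with $\lambda/\beta$ in place of $\lambda$, we obtain
\[
\sum_j\frac{\EE[\chi_\lambda(J)\one(J_\beta=j)]^2}{\PP(J_\beta=j)}
\le\frac{\beta^4g_\lambda(\beta)}{144(\lambda+2)^2}
\Bigl(3+\frac{48}{\sqrt\beta}\Bigl(\frac\lambda\beta+2\Bigr)^2\Bigr)
\le g_\lambda(\beta).\qedhere
\]
\end{proof}

\subsection{One Block}

\begin{lemma}\label{lem:block}
Let $p\in(0,1)$ be rational and $0<\kappa'<\kappa(p)$. There exist a finite set
$V$, a family $\Scal$ of subsets of $V$ of size $p|V|$, random subsets
$Y,Z\subseteq V$, random variables $\psi_S\in[-1,1]$ for $S\in\Scal$ defined
jointly with $Y$, and constants $\epsilon_0\in(0,1)$ and $\theta\ge0$ with the
following properties. For $A\subseteq V$ let
$\iota_S(A)=\EE\bigl[\EE[\psi_S\mid Y\cap A]^2\bigr]$, and let $\iota(A)$ be its
average over $S\in\Scal$.
\begin{enumerate}
\item[(a)] A group of permutations of $V$ preserves the law of $Y$ and acts
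transitively on $\Scal$.
\item[(b)] For $A\subseteq S\in\Scal$, the number
$\EE[\psi_S\one(Y\cap A=\emptyset)]$ is nonnegative. It equals $0$ for
$A=\emptyset$ and $\epsilon_0$ for $A=S$.
\item[(c)] $\iota(A)\le\epsilon_0^{\kappa'}e^{\theta(|A|/|V|-p)}$ for all
$A\subseteq V$.
\item[(d)] $\iota(A)\le\epsilon_0^{\kappa'+3}$ for all $A\in\Scal$.
\item[(e)] Each item lies in $Z$ with probability $1/(p|V|)$, and always
$|Z\cap S|=1$ for all $S\in\Scal$. If $|A|\le p|V|$ and $A\notin\Scal$, then
$\PP(Z\cap A=\emptyset)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The construction has parameters $\lambda>0$, $\eta\in(0,1]$ and an integer
$k\ge2$. They are fixed below, with $k$ chosen last.

\textbf{Items.} Write $p=p_1/p_2$ with positive integers $p_1,p_2$. Let $k$ be a
multiple of $p_2-p_1$, put $q=2k^2$, and require $pq>1$. The \emph{grid} is
$H=\Omega^k$, where $\Omega=[k^2]\times\{0,1\}$ has $q$ elements. A \emph{star}
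is a set $H_{ijs}=\{a\in H:a_i=(j,s)\}$, and it has $q^{k-1}$ elements. The
\emph{core} $C$ is a further set of $q^{k-1}(pq-1)/(1-p)$ items; this number is
a positive integer. Let $V=C\cup H$, and let $\Scal$ consist of the sets
$C\cup H_{ijs}$. Then $|V|=q^{k-1}(q-1)/(1-p)$, and each member of $\Scal$ has
size $p|V|$. Put
\[
\lambda_C=\lambda\frac{|C|}{|V|},\qquad
\lambda_H=\lambda\frac{|H|}{|V|}\in[(1-p)\lambda,\lambda].
\]

\textbf{Clicks.} Draw independent fair bits $b_{ij}$ for $i\in[k]$ and
$j\in[k^2]$, and call the star $H_{ijs}$ \emph{active} if $b_{ij}=s$. Let the
\emph{region} $R_{ij}$ be the part of the active star $H_{ijb_{ij}}$ that lies
in no other active star:
\[
R_{ij}=\bigl\{a\in H:\ a_i=(j,b_{ij}),\ \text{and each other $a_{i'}$ has the
form }(j',1-b_{i'j'})\bigr\}.
\]
The regions are nonempty and disjoint. Independently of the bits and of each
other, draw $J_C\sim\mu_{\lambda_C}$ and $J_{ij}\sim\mu_{\lambda_H}$. Drop $J_C$
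independent uniform points into $C$, and $J_{ij}$ independent uniform points
into each $R_{ij}$. Let $Y$ be the set of items that receive a point. For
$S=C\cup H_{ijs}$, define
\[
\psi_S=\eta\,\chi_{\lambda_C}(J_C)\,\chi_{\lambda_H}(J_{ij})\,\one(b_{ij}=s).
\]

\textbf{Proof of (a) and (b).} The law of $Y$ is preserved by permuting the
coordinates $i$, by permuting the labels $j$ within a coordinate, and by swapping
$(j,0)$ with $(j,1)$ within a coordinate. These maps generate a group that is
transitive on stars, which proves (a).

Let $A\subseteq S=C\cup H_{ijs}$, and condition on bits with $b_{ij}=s$. The
only points that can land in $S$ are those dropped into $C$ or $R_{ij}$. Let
$\beta_C$ and $\beta_{ij}$ be the densities of $A$ in these two sets. By
Lemma~\ref{lem:count}(a), the conditional mean of
$\psi_S\one(Y\cap A=\emptyset)$ is
\[
\eta\,\frac{F_{\lambda_C}(1-\beta_C)}{12(\lambda_C+2)}\cdot
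\frac{F_{\lambda_H}(1-\beta_{ij})}{12(\lambda_H+2)}\ge0 .
\]
Since $b_{ij}=s$ with probability $1/2$, this proves (b) with
\[
\epsilon_0=\frac{\eta e^{-\lambda}}{288(\lambda_C+2)(\lambda_H+2)}
\ \ge\ \underline\epsilon:=\frac{\eta e^{-\lambda}}{288(\lambda+2)^2}.
\]
The lower bound $\underline\epsilon$ does not depend on $k$.

\textbf{The information in an arbitrary set.} Now let $A\subseteq V$ be
arbitrary, with densities $\beta_C$ in $C$, $\beta_H$ in $H$, and $\beta_{ij}$ in
$R_{ij}$. Only $\beta_{ij}$ is random. By Jensen's inequality, revealing more
than $Y\cap A$ can only increase $\iota_S(A)$. Reveal the bits and, for the core
and for each region, the number and the locations of its points that land in
$A$. Given the bits, the core and the regions are independent, and the revealed
numbers are binomial subsamples of $J_C$ and $J_{ij}$ at rates $\beta_C$ and
$\beta_{ij}$. Given these numbers as well, the locations are independent of
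$J_C$ and the $J_{ij}$. Lemma~\ref{lem:count}(b) therefore gives
\[
\iota_S(A)\le\eta^2g_{\lambda_C}(\beta_C)\,
\EE\bigl[\one(b_{ij}=s)\,g_{\lambda_H}(\beta_{ij})\bigr].
\]
Let $\beta=\beta_{ij}$ for a uniformly random pair $(i,j)$. Averaging over $S$,
\begin{equation}\label{eq:iota1}
\iota(A)\le\tfrac12\eta^2g_{\lambda_C}(\beta_C)\,\EE\bigl[g_{\lambda_H}(\beta)\bigr].
\end{equation}

We claim that
\begin{equation}\label{eq:sampler}
\EE\bigl[(\beta-\beta_H)^2\bigr]\le2/k .
\end{equation}
Given $(i,j)$ and the bits, draw $a,a'$ independently and uniformly from
$R_{ij}$. Then $a$ is marginally uniform on $H$, so $\EE\beta=\beta_H$. Also
$\EE\beta^2=\PP(a\in A,\,a'\in A)$. Conditionally on $i$ alone, the pairs
$(a_{i'},a'_{i'})$ are independent across coordinates $i'$. In coordinate $i$,
the two entries are equal and uniform. In any other coordinate, the pair is
within total variation distance $1/k^2$ of two independent uniform elements of
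$\Omega$, because the two laws differ only when both entries have the same label
$j'$. Hence, with $a''$ uniform on $H$,
\[
\EE\beta^2\le\frac1k\sum_{i=1}^k\EE\bigl[\PP(a''\in A\mid a''_i)^2\bigr]+\frac k{k^2}
=\beta_H^2+\frac1k\sum_{i=1}^k\Var\bigl(\PP(a''\in A\mid a''_i)\bigr)+\frac1k .
\]
The variables $\PP(a''\in A\mid a''_i)-\beta_H$ are projections of
$\one(a''\in A)$ onto mutually orthogonal subspaces, so their variances sum to at
most $1$. This proves~\eqref{eq:sampler}.

Since $x^2e^{-x}\le1$ for $x\ge0$, the function $g_{\lambda_H}$ is Lipschitz on
$[0,1]$ with constant $e^{2\lambda_H}/(2\lambda_H)$. Combining this
with~\eqref{eq:iota1} and~\eqref{eq:sampler}, for every $A\subseteq V$,
\begin{equation}\label{eq:iota2}
\iota(A)\le\tfrac12\eta^2g_{\lambda_C}(\beta_C)\bigl(g_{\lambda_H}(\beta_H)+\zeta_k\bigr),
\qquad \zeta_k=\frac{e^{2\lambda}}{2(1-p)\lambda}\sqrt{\frac2k}.
\end{equation}

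\textbf{Proof of (c) and (d).} If $p>1/2$, then $\kappa'<2$. Take $\lambda=1$
and $\theta=0$, and choose $\eta$ so small that
$\eta^2\le\underline\epsilon^{\kappa'}$. This is possible because
$\underline\epsilon$ is proportional to $\eta$. Then (c) follows from
$|\psi_S|\le\eta$.

If $p\le1/2$, then $\kappa(p)=2/p-2$. Take $\eta=1$, and choose $\lambda$ so
large that $e^{-\lambda\kappa(p)}\le\underline\epsilon^{\kappa'}$. This is
possible because $\kappa'<\kappa(p)$. The tangent bound $1/x\ge1/p-(x-p)/p^2$
shows that, for $\lambda'>0$ and $x\in[0,1]$,
\[
g_{\lambda'}(x)\le\bar g_{\lambda'}(x):=
\exp\Bigl(-\lambda'\kappa(p)+\frac{2\lambda'}{p^2}(x-p)\Bigr).
\]
We have $\bar g_{\lambda_H}\ge e^{-4\lambda/p}$ on $[0,1]$. For all $k$ so large
that $\zeta_k\le e^{-4\lambda/p}$, inequality~\eqref{eq:iota2} yields
\[
\iota(A)\le\bar g_{\lambda_C}(\beta_C)\,\bar g_{\lambda_H}(\beta_H)
=\exp\Bigl(-\lambda\kappa(p)+\frac{2\lambda}{p^2}\Bigl(\frac{|A|}{|V|}-p\Bigr)\Bigr),
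\]
where we used $\lambda_C\beta_C+\lambda_H\beta_H=\lambda|A|/|V|$. This proves
(c) with $\theta=2\lambda/p^2$.

In both cases $\lambda$ and $\eta$ are now fixed. A set $A\in\Scal$ has
$\beta_H=1/q$, so~\eqref{eq:iota2} gives
$\iota(A)\le e^{-2(1-p)\lambda(q-1)}+\zeta_k$. For large $k$ this is at most
$\underline\epsilon^{\kappa'+3}$, which proves (d). Fix such a $k$.

\textbf{Proof of (e).} We use a partition test of the kind familiar from
hardness of approximation~\cite{Feige}. A \emph{matching} is a set of $q$ grid
points, any two of which differ in every coordinate. It meets each star exactly
once. A uniformly random matching contains each grid point with probability
$q^{1-k}$. For each $a\in C$, let $Z=\{a\}$ with probability $1/(p|V|)$. With
the remaining probability $q^{k-1}/(p|V|)$, let $Z$ be a uniformly random
matching. The first two assertions of (e) follow.

Suppose that $|A|\le p|V|$ and that $A$ meets $Z$ almost surely. Then
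$1\le\EE|Z\cap A|=|A|/(p|V|)\le1$. So $|A|=p|V|$, and $|Z\cap A|=1$ almost
surely. It follows that $A$ contains $C$ and exactly $q^{k-1}$ grid points. Two
grid points that differ in every coordinate lie in a common matching, so any two
points of $A\cap H$ agree in some coordinate. By Lemma~\ref{lem:gl}, $A\cap H$
is a star, and so $A\in\Scal$.
\end{proof}

\subsection{The Product of Blocks}

Choose $\kappa'\in(0,\kappa(p))$ with $\kappa'/(\kappa'+1)>a$, and take the
block given by Lemma~\ref{lem:block}. Let $\nu\in(0,1]$ be the smallest
probability of a possible value of $Z$. All of these depend only on $p$ and $a$.
Given a large $T$, let $m$ be the least integer with
\[
\epsilon:=\epsilon_0^m\le T^{-1/(\kappa'+1)}.
\]
Then $m=O(\ln T)$ and $\epsilon\ge\epsilon_0T^{-1/(\kappa'+1)}$. The items are
$m$ disjoint copies of $V$, so $K=m|V|$ and $L=pK$. Write $A^i$ for the part of
a set $A$ in the $i$th copy. A \emph{candidate} is a tuple
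$\sigma=(S_1,\dots,S_m)\in\Scal^m$, identified with the set of $L$ items whose
$i$th part is $S_i$. A ranking is cheap if it is an ordering of a candidate, and
costly otherwise.

\textbf{The instances.} Put $\rho=\nu c_L/(4m)\le1/4$. Under $\Dcal_0$ there are
two kinds of round.
\begin{itemize}
\item With probability $1-\rho$ the round is a \emph{test} round, and $y$ is a
draw of $Z$ in one uniformly chosen copy.
\item With probability $\rho$ it is a \emph{signal} round. Draw independent
copies $(Y^i,(\psi^i_S)_S)$ for $i\le m$, and let $y$ be the union of the $Y^i$.
\end{itemize}
The alternative $\Dcal_\sigma$ differs only in signal rounds, whose law is
reweighted by the density $1-\frac12\prod_i\psi^i_{S_i}$. This is a probability
density because $|\psi_S|\le1$ and $\EE\psi_S=0$. By~\eqref{eq:cascade}, the
reward of $A$ is $\sum_\ell\bar c_\ell\one(y\cap A_{\le\ell}\ne\emptyset)\in[0,1]$.

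\textbf{Information.} In a signal round, the observation $y\cap A$ has
likelihood ratio $1-\frac12X$, where
$X=\prod_i\EE[\psi^i_{S_i}\mid Y^i\cap A^i]$. By independence,
$\EE X^2=\prod_i\iota_{S_i}(A^i)$. Revealing the kind of round can only increase
relative entropy, so~\eqref{eq:klchi} gives
\[
\EE_\sigma\KL_\sigma(A)\le\frac\rho4\prod_{i=1}^m\iota(A^i).
\]
Every ranking has $\sum_i(|A^i|/|V|-p)=0$. By Lemma~\ref{lem:block}(c), the
right side is at most $I_1:=\rho\epsilon^{\kappa'}/4$. For cheap rankings it is
at most $I_0:=\epsilon^{\kappa'+3}$, by Lemma~\ref{lem:block}(d). For large $T$
we have $TI_0\le\epsilon^2\le1/16$.

\textbf{Costly rankings.} By Lemma~\ref{lem:block}(e), each item is clicked with
probability $1/L$ in a test round. So the prefix $A_{\le\ell}$ contains a click
with probability at most $\ell/L$. Equality holds for all $\ell$ if $A$ is
cheap, since $A$ then always contains exactly one click. If $A$ is costly, some
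copy has $|A^i|\le p|V|$ and $A^i\notin\Scal$, so $A$ contains no click with
probability at least $\nu/m$. In test rounds a costly ranking therefore earns at
least $c_L\nu/m=4\rho$ less than a cheap one. Under every $\Dcal_\sigma$,
\[
\gap_\sigma(A)\ge(1-\rho)\,4\rho-\rho\ge\gamma:=\rho .
\]

\textbf{Cheap rankings.} Let $\Rcal_0$ denote mean reward under $\Dcal_0$, and
let $R^\star$ be its maximum over cheap rankings. All cheap rankings earn the
same in test rounds. By Lemma~\ref{lem:block}(a), every candidate $\sigma$ thus
has an ordering $A_\sigma$ with $\Rcal_0(A_\sigma)=R^\star$. For any ranking $A$,
\[
\Rcal_\sigma(A)-\Rcal_0(A)=\frac\rho2\sum_{\ell=1}^L\bar c_\ell\prod_{i=1}^m
\EE\bigl[\psi_{S_i}\one\bigl(Y\cap(A_{\le\ell})^i=\emptyset\bigr)\bigr].
\]
For $A=A_\sigma$, Lemma~\ref{lem:block}(b) shows that every summand is
nonnegative and that the last equals $c_L\epsilon$. Hence
$\Rcal_\sigma(A_\sigma)\ge R^\star+\rho c_L\epsilon/2$.

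Now fix a cheap ranking $A$. Its reward is a $[0,1]$-valued function of the
observation, so $|\Rcal_\sigma(A)-\Rcal_0(A)|\le\frac\rho2\EE|X|$. By Jensen's
inequality and Lemma~\ref{lem:block}(d),
\[
\EE_\sigma\bigl[(\Rcal_\sigma(A)-\Rcal_0(A))^2\bigr]
\le\frac{\rho^2}4\prod_i\iota(A^i)\le\frac{\rho^2\epsilon^3}4 .
\]
Let $\Delta:=\rho c_L\epsilon/4\le\gamma$. By Markov's inequality, the fraction
of $\sigma$ with $\Rcal_\sigma(A)>R^\star+\Delta$ is at most
$4\epsilon/c_L^2\le4\epsilon L^2$. This is at most $1/4$ for large $T$. For all
other $\sigma$ we have $\gap_\sigma(A)\ge\Delta$.

\textbf{Conclusion.} By Lemma~\ref{lem:test}, the expected regret under some
$\Dcal_\sigma$ is at least
\[
\min\Bigl\{\frac{\nu c_L^2\,\epsilon T}{128\,m},\ \frac{\epsilon^{-\kappa'}}{16}\Bigr\}
=\Omega\Bigl(\frac{T^{\kappa'/(\kappa'+1)}}{\ln^3T}\Bigr),
\]
where we used $c_L\ge1/L$. The constant depends only on $p$ and $a$, so this
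exceeds $T^a$ for all large $T$.\qed

\section{Proofs of Theorem~\ref{thm:first} and Proposition~\ref{prop:cap}}

In both proofs every ranking is cheap, and the alternatives are indexed by the
sets $S$ of $L$ items.

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Let $m=s+3$. Hidden constants depend only on $m$ and $p$. Under $\Dcal_0$, let
$y=\{a_1,\dots,a_m\}$ for independent uniform items $a_i$. All rankings then
have the same mean reward $R_0$. The alternative $\Dcal_S$ reweights
$(a_1,\dots,a_m)$ by the density $1-\frac12\prod_i(p-\one(a_i\in S))$.

Fix a ranking $A$ and put $X_\ell=(|A_{\le\ell}\cap S|-p\ell)/K$. For a uniform
item $a$ we have $\EE[(p-\one(a\in S))\one(a\notin A_{\le\ell})]=X_\ell$. Hence,
under $\Dcal_S$,
\begin{equation}\label{eq:first}
\PP(y\cap A_{\le\ell}=\emptyset)=\Bigl(1-\frac\ell K\Bigr)^m-\frac12X_\ell^m,
\qquad \Rcal_S(A)=R_0+\frac12\sum_\ell\bar c_\ell X_\ell^m .
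\end{equation}
For a uniformly random $S$, Hoeffding's inequality for sampling without
replacement gives $\PP(|X_\ell|\ge u)\le2e^{-2Ku^2}$. Thus
$\EE_SX_\ell^{2m}=O(K^{-m})$.

An ordering of $S$ has $X_\ell=\ell(1-p)/K\ge0$. It therefore earns at least
$R_0+2\Delta$, where $\Delta=c_L(p(1-p))^m/4=\Omega(1/K)$. For a fixed $A$, we
have $\EE_S|\Rcal_S(A)-R_0|=O(K^{-m/2})=O(K^{-2})$. For large $K$, Markov's
inequality shows that $\gap_S(A)\ge\Delta$ for at least three quarters of the
$S$.

The first-click observation has $L+1$ outcomes, each of probability at least
$(1-p)^m/K$ under $\Dcal_0$. By~\eqref{eq:first}, the change in each probability
under $\Dcal_S$ has mean square $O(K^{-m})$ over $S$. The likelihood ratio lies
in $[1/2,3/2]$, so~\eqref{eq:klchi} gives
$\EE_S\KL_S(A)=O(K^{2-m})=O(K^{-s-1})$. For large $K$ and $T\le K^s$,
Lemma~\ref{lem:test} applies and gives expected regret at least
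$\Delta T/8=\Omega(T/K)$.

Finally, suppose that a bound $P(K,\log N)T^a$ held with $a<1$. Taking $T=K^s$
would give $K^{s(1-a)-1}=O(P(K,K\ln K))$ for every $s$, where we may assume that
$P$ has nonnegative coefficients. This is false for large $s$. The reward is a
function of the first click, so the same conclusion holds for reward-only
feedback.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
We use a parity construction, as in~\cite{SJR}. Under $\Dcal_0$ the clicks are
independent fair bits. Let $k=\lfloor L/2\rfloor$. The second difference of
$j\mapsto\min\{j,k\}$ is $-1$ at $j=k-1$ and zero elsewhere, so
\[
\Bigl|2^{-L}\sum_j(-1)^j\binom Lj\min\{j,k\}\Bigr|=2^{-L}\binom{L-2}{k-1}\ge\frac1{4L}.
\]
Let $\Dcal_S$ have density $1\pm\frac12(-1)^{|y\cap S|}$, with the sign of the
sum above. An ordering of $S$ gains at least $\Delta=1/(8L^2)$ in mean reward.
Every other ranking omits an item of $S$, so its feedback has the same law as
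under $\Dcal_0$. By~\eqref{eq:klchi}, $\EE_S\KL_S(A)\le\frac14\binom KL^{-1}$.
Since $\binom KL\ge4T\ge4$, Lemma~\ref{lem:test} applies and gives the claim.
\end{proof}

\section{Standard Results}

We use the following known results without proof.

\begin{lemma}[Bernstein and Hoeffding; see~\cite{BLM,Hoeffding}]\label{lem:conc}
Let $\bar X$ be the average of $n$ i.i.d.\ random variables, and let $\Lambda>0$.
If each has variance at most $s^2$ and lies within $b$ of its mean, then with
probability at least $1-2e^{-\Lambda}$,
\[
|\bar X-\EE\bar X|\le s\sqrt{2\Lambda/n}+2b\Lambda/(3n).
\]
If each lies in a fixed interval of length $b$, then
$|\bar X-\EE\bar X|\le b\sqrt{\Lambda/(2n)}$ with probability at least
$1-2e^{-\Lambda}$. The latter bound also holds for sampling without replacement.
\end{lemma}

\begin{lemma}[Method of types~\cite{CT}]\label{lem:types}
For $m\ge1$ and $0\le j\le m$,
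\[
\frac{e^{-m\,\kl(j/m)}}{m+1}\le\binom mjp^j(1-p)^{m-j}\le e^{-m\,\kl(j/m)}.
\]
\end{lemma}

\begin{lemma}[Exponential weights~\cite{ACFS}]\label{lem:hedge}
Let $\eta>0$ and $P_t(\pi)\propto\exp(\eta\sum_{t'<t}G_{t'}(\pi))$, where
$\eta G_t(\pi)\le1$ for all $t$ and $\pi$. Then for every $\pi'\in\Pi$,
\[
\sum_tG_t(\pi')-\sum_{t,\pi}P_t(\pi)G_t(\pi)
\le\frac{\ln N}\eta+\eta\sum_{t,\pi}P_t(\pi)G_t(\pi)^2 .
\]
\end{lemma}

\begin{lemma}[Awerbuch and Kleinberg~\cite{AK}]\label{lem:spanner}
Let $X\subseteq\RR^d$ be compact and span $\RR^d$. With $O(d^2\log(2d))$ linear
optimizations over $X$, one can find a basis contained in $X$ in which every
point of $X$ has coefficients in $[-2,2]$.
\end{lemma}

\begin{lemma}[Greenwell and Lov\'asz~\cite{GL}; see also~\cite{ADFS}]\label{lem:gl}
Let $q\ge3$, and let $A\subseteq[q]^k$ have $q^{k-1}$ elements, any two of which
agree in some coordinate. Then $A=\{a:a_i=j\}$ for some $i$ and $j$.
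\end{lemma}

\end{document}
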